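# Identification of Principal Causal Effects by Differencing: A Short Proof for Algorithm-Assisted Human Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithmic recommendation is useful if it moves human decisions in the right direction for the right cases. Imai, Jiang, Greiner, Halen, and Shin (2023) formalize this idea through causal effects on decisions within strata defined by potential outcomes, and they establish five identification theorems for these effects. This paper derives all five, under the original assumptions, from one short argument. Under monotonicity, every stratum indicator is a difference of two adjacent potential outcomes. The results that allow confounded decisions then follow from three identities that hold case by case, and the weighting formulas follow from one conditional expectation. The proof needs no change of measure, no Bayes' rule, and no separate weighting argument for ordinal decisions or extreme strata.

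## 1 Introduction

Judges, physicians, and teachers often consult an algorithm before making a decision of their own. Randomizing access to its advice reveals whether decisions change. To learn whether they improve, one must also know for which cases they change. Detention, for example, helps only when it prevents an outcome that would have followed release.

Imai, Jiang, Greiner, Halen, and Shin (2023; hereafter IJGHS) address this problem with principal stratification (Frangakis and Rubin, 2002). Their main result has two parts. For a binary decision, randomization identifies each stratum-specific effect up to the size of the stratum (their Theorems 1 and 3). If the decision is also unconfounded, weighting by principal scores identifies the effect itself, for binary and ordinal decisions alike (their Theorems 2, 4, and 5). Related work studies fairness (Imai and Jiang, 2023), classification ability (Ben-Michael et al., 2025), and non-experimental designs (Ichino, Mealli, and Viviens, 2025).

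In this paper, I give a short, self-contained proof of both parts. The idea is to do the algebra on random variables and take expectations last. After a constant is attached to each end of the sequence of potential outcomes, every stratum indicator becomes a first difference of that sequence. The assumptions can then be applied to one potential outcome at a time, which is how they are stated.

The ingredients have well-known precedents. Writing the observed outcome as a linear function of the decision is the starting point of instrumental variable analysis (Imbens and Angrist, 1994; Angrist, Imbens, and Rubin, 1996). Multiplying the outcome by a decision indicator is also standard there (e.g., Abadie, 2002). IJGHS themselves difference adjacent outcome probabilities to obtain the principal scores, and their weights follow Ding and Lu (2017). Ding (2024, Chapter 26) expresses the assumption behind such weights through product moments, and Koch and Imai (2025, 2026) explain in general why additivity in potential outcomes yields identification. The contribution here is the resulting derivation. The identification formulas belong to IJGHS.

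## 2 Experimental Evaluation of Algorithmic Recommendations

The motivating experiment of IJGHS took place in Dane County, Wisconsin. A risk report, the Public Safety Assessment, was shown to the judge in an essentially random half of first appearance hearings. The judge's choice was coded as a signature bond, a small cash bond, or a large cash bond. The outcomes were binary events such as a failure to appear or a new offense.

Only the provision of the report was randomized, so the judge's choice may depend on information that the analyst lacks. For this reason, results with and without unconfounded decisions are both of interest.

## 3 The Proposed Identification Argument

This section states the assumptions, the identity on which the proof rests, and the theorems. The decision has $k+1$ ordered levels throughout, and $k=1$ is the binary case.

### 3.1 The Setup

For a case drawn from the population, let $Z\in\{0,1\}$ indicate that the recommendation is provided, where $0<\Pr(Z=1)<1$. Let $X$ be the pre-treatment covariates, $D(z)\in\{0,\ldots,k\}$ the potential decision, and $Y(z,d)\in\{0,1\}$ the potential outcome. The analyst observes $Z$, $X$, $D=D(Z)$, and $Y=Y(Z,D)$. Equalities between random variables hold almost surely. The assumptions are those of IJGHS.

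**Assumption 1 (Randomization).** For each $z$ and each $d$, $\ \{D(z),Y(z,d),X\}\perp\!\!\!\perp Z$.

The proof uses this condition for one pair $(z,d)$ at a time. Joint independence across pairs is not assumed.

**Assumption 2 (Exclusion Restriction).** For each $d$, $\ Y(0,d)=Y(1,d)$.

Write $Y(d)$ for the common value, so that $Y=Y(D)$.

**Assumption 3 (Monotonicity).** $Y(0)\ge Y(1)\ge\cdots\ge Y(k)$.

This covers both the binary and the ordinal monotonicity assumptions of IJGHS. Their *strong monotonicity* is the special case with $k=1$ and $Y(1)=0$.

### 3.2 Causal Quantities of Interest

Extend the potential outcomes by setting $Y(-1)=1$ and $Y(k+1)=0$. The principal stratum of a case is
$$R=\min\{d\ge 0:Y(d)=0\}\in\{0,\ldots,k+1\}.$$
It is the mildest decision that prevents the outcome, with $R=k+1$ if no decision does. The extended sequence is binary and nonincreasing, starts at one, and ends at zero. It therefore steps down exactly once, at $R$, which gives
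$$I_r:=\mathbf 1(R=r)=Y(r-1)-Y(r),\qquad r=0,\ldots,k+1. \tag{1}$$

Let $p_r=\mathbb E(I_r)$. For any function $f:\{0,\ldots,k\}\to\mathbb R$, define the average principal causal effect
$$\theta_r(f)=\mathbb E\{f(D(1))-f(D(0))\mid R=r\}.$$
This quantity is defined only if $p_r>0$, and every statement about it presumes that condition.

When $k=1$, the strata $R=0,1,2$ have $(Y(1),Y(0))=(0,0),(0,1),(1,1)$ and are called safe, preventable, and risky. Taking $f(d)=d$ gives the corresponding effects $\mathsf{APCEs}$, $\mathsf{APCEp}$, and $\mathsf{APCEr}$.

### 3.3 Nonparametric Identification

The first theorem allows the decision to depend arbitrarily on the potential outcomes.

**Theorem 1 (Identification; IJGHS, Theorems 1 and 3).** *Let $k=1$. Under Assumptions 1–3,*
$$
\begin{aligned}
\mathsf{APCEp}&=\frac{\Pr(Y=1\mid Z=0)-\Pr(Y=1\mid Z=1)}{\Pr\{Y(0)=1\}-\Pr\{Y(1)=1\}},\\[4pt]
\mathsf{APCEr}&=\frac{\Pr(D=1,Y=1\mid Z=1)-\Pr(D=1,Y=1\mid Z=0)}{\Pr\{Y(1)=1\}},\\[4pt]
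\mathsf{APCEs}&=\frac{\Pr(D=0,Y=0\mid Z=0)-\Pr(D=0,Y=0\mid Z=1)}{\Pr\{Y(0)=0\}}.
\end{aligned}
$$
*Under strong monotonicity, the risky stratum is empty, the last formula is unchanged, and*
$$\mathsf{APCEp}=\frac{\Pr(D=0,Y=1\mid Z=0)-\Pr(D=0,Y=1\mid Z=1)}{\Pr\{Y(0)=1\}}.$$

Appendix S1.2 contains the proof. Each numerator is observable and each denominator is a stratum proportion, so the experiment determines the sign of every effect. One more assumption determines the magnitudes.

**Assumption 4 (Unconfoundedness).** For each $z$ and each $d$, $\ Y(d)\perp\!\!\!\perp D\mid X,Z=z$, and $\Pr(D=d\mid X,Z=z)>0$.

Define the principal score $e_r(X)=\Pr(R=r\mid X)$ and the weight $w_r(X)=e_r(X)/\mathbb E\{e_r(X)\}$. Let $m_d(X)=\Pr(Y=1\mid D=d,X)$ for $0\le d\le k$, and set $m_{-1}=1$ and $m_{k+1}=0$.

**Theorem 2 (Identification under Unconfoundedness; IJGHS, Theorems 2, 4, and 5).** *Let $k\ge1$. Under Assumptions 1–4, for every $r\in\{0,\ldots,k+1\}$ and every $f$,*
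$$\theta_r(f)=\mathbb E\{w_r(X)f(D)\mid Z=1\}-\mathbb E\{w_r(X)f(D)\mid Z=0\},$$
*and the principal score is identified by $e_r(X)=m_{r-1}(X)-m_r(X)$.*

Appendix S1.3 contains the proof. Setting $k=1$ and $f(d)=d$ gives Theorem 2 of IJGHS. It also gives their Theorem 4, because strong monotonicity implies Assumption 3.

### 3.4 Ordinal Decision

Ordinal decisions require only a choice of $f$. IJGHS define the following effects.

| Effect | Stratum | $f(d)$ |
|---|---|---|
| $\mathsf{APCEp}(r)$ | $r\in\{1,\ldots,k\}$ | $\mathbf 1(d\ge r)$ |
| ordinal $\mathsf{APCEs}$ | $0$ | $\mathbf 1(d=0)$ |
| $\mathsf{APCE}(d',r)$ | $r\in\{0,\ldots,k+1\}$ | $\mathbf 1(d=d')$ |

Substituting the first two rows into Theorem 2 gives their Theorem 5. The third row is the quantity reported in their empirical analysis. Their ordinal $\mathsf{APCEs}$ counts lenient decisions, so at $k=1$ it is the negative of their binary $\mathsf{APCEs}$.

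## 4 Comparison with Existing Proofs

### 4.1 The Original Proofs

For their Theorem 1, IJGHS compute the joint probability of detention and membership in each stratum. They obtain the preventable stratum by subtracting the other two from a total, and they carry out a further calculation for strong monotonicity. In Appendix S1.2, none of these probabilities is solved for. Each formula is the between-arm contrast of one identity, checked by setting $D=0$ and $D=1$. Strong monotonicity is then a substitution.

For the weighting formulas, IJGHS use two lemmas. One changes measure through a density ratio. The other establishes conditional independence between the stratum and the decision in five separate calculations, two for binary and three for ordinal decisions. The lemmas are then combined with Bayes' rule, once for each type of decision.

In Appendix S1.3, one subtraction based on (1) replaces the five calculations. The density ratio and Bayes' rule are not needed at all. The proof multiplies by $I_r$ instead of conditioning on $R=r$, so the distribution of covariates within a stratum never appears.

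### 4.2 Subsequent Arguments

The closest short argument for Theorem 1 that I know is Equation (3) of Ben-Michael et al. (2025). It cancels the distribution of $Y(0)$ between the two arms, and it corresponds to the safe-stratum identity in (S2) below. Their framework uses the baseline potential outcome alone and does not treat the preventable stratum.

The closest general theory for Theorem 2 is that of Koch and Imai (2025, 2026). They identify expectations of functions that are additive in the potential outcomes, and they obtain additive representations under support restrictions by inverting a similarity matrix. Equation (1) is such a representation, available without a matrix. Their results assume unconfounded decisions and hence do not cover Theorem 1.

Ichino, Mealli, and Viviens (2025, Equation (16)) use the binary form of (1) to expand a loss function. They also adapt the binary theorems to covariate-dependent assignment, and Appendix S2 recovers those versions by the same argument. Imai and Jiang (2023, Theorem 2) give formulas related to Theorem 1 for a single decision regime. I have not compared the present proof with the appendices of these last two papers.

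## 5 Concluding Remarks

The five identification theorems of IJGHS evaluate a single quantity, the between-arm contrast of $f(D)I_r$. With a binary decision, this variable equals an observed variable plus a term that randomization balances. With an unconfounded decision, $I_r$ can be replaced by its conditional mean given the covariates. In both cases, monotonicity enters only through (1).

## References

Abadie, A. (2002). Bootstrap tests for distributional treatment effects in instrumental variable models. *Journal of the American Statistical Association* 97, 284–292.

Angrist, J. D., Imbens, G. W., and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *Journal of the American Statistical Association* 91, 444–455.

Ben-Michael, E., Greiner, D. J., Huang, M., Imai, K., Jiang, Z., and Shin, S. (2025). Does AI help humans make better decisions? A statistical evaluation framework for experimental and observational studies. *Proceedings of the National Academy of Sciences* 122, e2505106122. Numbering follows arXiv:2403.12108.

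Ding, P. (2024). *A First Course in Causal Inference*. Chapman and Hall/CRC. arXiv:2305.18793.

Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. *Journal of the Royal Statistical Society, Series B* 79, 757–777.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58, 21–29.

Ichino, A., Mealli, F., and Viviens, J. (2025). New information and human recommendations: A framework for non-experimental evaluation. arXiv:2511.05128, version of December 2026.

Imai, K. and Jiang, Z. (2023). Principal fairness for human and algorithmic decision-making. *Statistical Science* 38, 317–328. Numbering follows arXiv:2005.10400.

Imai, K., Jiang, Z., Greiner, D. J., Halen, R., and Shin, S. (2023). Experimental evaluation of algorithm-assisted human decision-making: Application to pretrial public safety assessment. *Journal of the Royal Statistical Society, Series A* 186, 167–189. Numbering follows arXiv:2012.02845.

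Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica* 62, 467–475.

Koch, B. and Imai, K. (2025). Statistical decision theory with counterfactual loss. arXiv:2505.08908, version of December 2026.

Koch, B. and Imai, K. (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.

---

# Supplementary Appendix

## S1 Proofs of the Theorems

For a bounded random variable $V$, denote its between-arm contrast by
$$\tau(V)=\mathbb E(V\mid Z=1)-\mathbb E(V\mid Z=0).$$

### S1.1 A Lemma

**Lemma S1.** *Under Assumptions 1–3, $\ \tau\{f(D)I_r\}=p_r\,\theta_r(f)$.*

*Proof.* On the event $Z=z$ we have $D=D(z)$. Assumptions 1 and 2 therefore give
$$\mathbb E\{f(D)Y(j)\mid Z=z\}=\mathbb E\{f(D(z))Y(j)\} \tag{S1}$$
for every $j$, including $j=-1$ and $j=k+1$, where $Y(j)$ is constant. Subtract the case $j=r$ from the case $j=r-1$. By (1), this replaces $Y(j)$ with $I_r$. Subtracting the case $z=0$ from the case $z=1$ then gives the claim. $\square$

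### S1.2 Proof of Theorem 1

For $k=1$, Equation (1) reads $I_0=1-Y(0)$, $I_1=Y(0)-Y(1)$, and $I_2=Y(1)$. Their means $p_0,p_1,p_2$ are the denominators in the theorem. Since $Y=Y(D)$, checking $D=0$ and $D=1$ shows that
$$Y=Y(0)-DI_1,\qquad DY=DI_2,\qquad (1-D)(1-Y)=(1-D)I_0. \tag{S2}$$
Apply $\tau$ to each identity. Randomization gives $\tau\{Y(0)\}=0$, and Lemma S1 with $f(d)=d$ or $f(d)=1-d$ yields
$$\tau(Y)=-p_1\,\mathsf{APCEp},\qquad \tau(DY)=p_2\,\mathsf{APCEr},\qquad \tau\{(1-D)(1-Y)\}=-p_0\,\mathsf{APCEs}.$$
These are the three formulas. Under strong monotonicity, $I_2=Y(1)=0$, so $DY=0$ by (S2). The events $\{Y=1\}$ and $\{D=0,Y=1\}$ then coincide, which gives the final formula. $\square$

### S1.3 Proof of Theorem 2

For every $j\in\{-1,\ldots,k+1\}$, unconfoundedness and then randomization give
$$\mathbb E\{Y(j)\mid D,X,Z\}=\mathbb E\{Y(j)\mid X,Z\}=\mathbb E\{Y(j)\mid X\}. \tag{S3}$$
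Differencing as in (1) shows that $\mathbb E(I_r\mid D,X,Z)=e_r(X)$. By Lemma S1 and iterated expectations,
$$p_r\,\theta_r(f)=\tau\{f(D)I_r\}=\tau\{f(D)e_r(X)\}.$$
Dividing by $p_r=\mathbb E\{e_r(X)\}$ proves the weighting formula.

It remains to express the scores through observed variables. For $0\le d\le k$, the event $D=d$ has positive probability given $X$, and $Y=Y(d)$ on it. Averaging (S3) over $Z$ given $D=d$ and $X$ therefore gives $m_d(X)=\mathbb E\{Y(d)\mid X\}$. The same equality holds for $d=-1$ and $d=k+1$ by definition. Hence (1) gives $e_r(X)=m_{r-1}(X)-m_r(X)$. $\square$

## S2 Covariate-Dependent Assignment

This extension is not needed for the theorems above. Replace Assumption 1 by the conditions $0<\Pr(Z=1\mid X)<1$ and $\{D(z),Y(d)\}\perp\!\!\!\perp Z\mid X$ for each $z$ and $d$. Replace $\tau$ by
$$\tau_X(V)=\mathbb E\{\mathbb E(V\mid Z=1,X)-\mathbb E(V\mid Z=0,X)\}.$$
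Equation (S1) now holds conditionally on $X$. Averaging over $X$ gives Lemma S1 for $\tau_X$, as well as $\tau_X\{Y(0)\}=0$. Equations (S2) and (S3) remain valid, and the iterated expectation in Appendix S1.3 may be taken given $(X,Z)$.

Both theorems therefore hold with every between-arm contrast replaced by $\tau_X$. Taking $k=1$ and recoding the outcome as $1-Y$ yields Theorems 1 and 3 of Ichino, Mealli, and Viviens (2025).
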